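\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmid}{;\,}
\DeclareMathOperator{\rr}{r}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tolerance radii of matrix properties under sparse and weighted perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far can a matrix be perturbed before it loses a given property, if only a prescribed set $S$ of entries may vary? For an inverse nonnegative matrix, an arbitrary set $S$ and any induced $p$-norm, we express the distance to singularity by an exact diagonal scaling formula. For fixed rational $p$ or $p=\infty$, it can be evaluated to any precision in polynomial time. The formula follows from a characterization of all convex, sign invariant tolerance regions for which diagonal scaling is exact on nonnegative matrices. This also covers entrywise weights and bounds, with a polynomial algorithm for the spectral norm. As consequences we compute the corresponding M-matrix, P-matrix and stability radii of an M-matrix, and the radius of total positivity. In contrast, the sparse distance of an M-matrix to singularity is NP-hard in the Frobenius norm, and in every Schatten or entrywise $p$-norm with $p<\infty$. For sparse perturbations in the spectral norm, the inverse nonnegativity radius is NP-hard, and the radius of positive definiteness has approximation threshold $\pi/2$ unless P${}={}$NP.
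\end{abstract}

\section{Introduction}

Convexity of a quadratic program, unique solvability of a linear complementarity problem and productivity of a Leontief economy are all expressed by properties of matrices. Hlad\'{\i}k \cite{Hla} asked how large a perturbation such a property tolerates. He reduced most of these tolerance radii to distances of submatrices to singularity. In the spectral and Frobenius norms these distances are singular values, so the two norms came out as equally convenient.

That analysis lets every entry vary. Typical data, however, have structural zeros and exactly known entries, and the remaining entries are known with different accuracy. For instance, one off-diagonal zero makes the unrestricted M-matrix radius vanish. When the perturbation has to respect such a structure, singular values no longer give the answer. We determine what replaces them. It turns out that all induced $p$-norms remain tractable, whereas the Frobenius norm does not.

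\paragraph{Notation.}
Inequalities, absolute values and powers of vectors are entrywise, as are inequalities and absolute values of matrices. We write $D_a$ for the diagonal matrix with diagonal $a$, $\circ$ for the entrywise product, $\rho(\cdot)$ for the spectral radius, $e$ for the all-ones vector and $e_i$ for the unit vectors. The symbol $\|\cdot\|_p$ denotes the vector $p$-norm and the matrix norm induced by it, and $q$ is the exponent conjugate to $p$. We put $1/0=\infty$.

\paragraph{Special matrices.}
A matrix $A$ is \emph{inverse nonnegative} if $A^{-1}\geq0$. It is an \emph{M-matrix} if, in addition, its off-diagonal entries are nonpositive. It is an \emph{H-matrix} if $\langle A\rangle$ is an M-matrix, where $\langle A\rangle_{ii}=|a_{ii}|$ and $\langle A\rangle_{ij}=-|a_{ij}|$ for $i\neq j$. It is a \emph{P-matrix} if its principal minors are positive, and \emph{totally positive} if all its minors are positive.

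\paragraph{Tolerance regions.}
A \emph{region} is a nonempty compact convex set $\U\subset\R^{n\times n}$ that is invariant under changing the sign of any row or column. Equivalently, it is compact, convex and contains $DUD'$ whenever $U\in\U$ and $D,D'$ are diagonal with entries in $[-1,1]$. The \emph{radius} of a property of $A$ is
$$
\delta^*:=\sup\{\delta\geq0\mmid A+U\mbox{ has the property for all }U\in\delta\U\}.
$$
For nonsingularity we denote it by $\rr_{\U}(A)$. The two main examples are
\begin{align}
\U_{S,p}&:=\{U\mmid \|U\|_p\leq1,\ u_{ij}=0\mbox{ for }(i,j)\notin S\},\label{regS}\\
\U_{W,\Delta,p}&:=\{W\circ Z\mmid \|Z\|_p\leq1,\ |Z|\leq\Delta\}.\label{regW}
\end{align}
Here $S$ is a nonempty set of positions, called a \emph{pattern}, $W$ is any real matrix of weights, and $\Delta\geq0$.

Input data are rational. We call a radius \emph{polynomially computable} if we can recognize whether it is zero and, if it is not, find its reciprocal within absolute error $\eps$, in time polynomial in the input size and $\log(1/\eps)$. NP-hardness of a radius refers to the same task.

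\paragraph{Known results.}
For general matrices, the regularity radius under independent entrywise perturbations is NP-hard \cite{PolRoh}. For inverse nonnegative matrices and $|U|\leq\delta\Delta$ it equals $1/\rho(A^{-1}\Delta)$; see \cite{HarHla}. Perturbations that act independently on the rows, or on the columns, are handled by optimizing the spectral radius over product families \cite{NesPro}. This is the situation of the induced $\infty$- and $1$-norms.

In the spectral norm, the stability radius of a positive system has a closed form for a single full block of perturbations \cite{SonHin}. The closest result to ours is by Colombino and Smith \cite{ColSmi}, who proved that the scaling bound is exact for nonnegative matrices and block diagonal perturbations. A general pattern is not block diagonal. Moreover, passing from $U$ to $|U|$ can increase the spectral norm, so the usual Perron--Frobenius reduction is not available. For general patterns, Katewa and Pasqualetti \cite{KatPas} work in the Frobenius norm and compute locally optimal perturbations. Diagonal perturbations with a bounded sum are studied in \cite{KjeTeg}.

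\paragraph{Results and the structure of the paper.}
Section~\ref{sDet} contains the main results. For an inverse nonnegative $A$, every pattern $S$ and every $p\in[1,\infty]$, we prove
\begin{align}\label{main}
\frac{1}{\rr_{\U_{S,p}}(A)}
=\inf\big\{\|D_bA^{-1}D_a\|_p\mmid a,b>0,\ a_ib_j\geq1\ \ \forall(i,j)\in S\big\}.
\end{align}
For the full pattern this is the Gastinel--Kahan formula $\|A^{-1}\|_p$, and for the diagonal one it is $\rho(A^{-1})$. We derive \eqref{main} from a necessary and sufficient condition on a region for diagonal scaling to be exact on all nonnegative matrices. We then give a polynomial algorithm, and prove NP-hardness for the Schatten and entrywise $p$-norms with $p<\infty$. Sections~\ref{sPd}--\ref{sIn} treat the individual matrix classes. H-matrices are considered only under relative perturbations, and inverse M-matrices are not considered.

\section{Positive determinant}\label{sDet}

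The determinant keeps its sign up to the radius $\rr_{\U}(A)$, so we study this quantity first. In this section $G\in\R^{n\times n}$ is a nonnegative matrix, typically $G=A^{-1}$. Unless stated otherwise, $1\leq p<\infty$.

\paragraph{Exact diagonal scaling.}
For a region $\U$ put $\U x:=\{Ux\mmid U\in\U\}$. Multiplying by diagonal matrices, we see that
\begin{align}\label{mono}
u\in\U x,\quad |u'|\leq|u|,\quad |x'|\geq|x|\quad\Longrightarrow\quad u'\in\U x'.
\end{align}
Consider the closed cone
$$
K:=\{(x^p,u^p)\mmid x,u\geq0,\ u\in\U x\}\subset\R^{2n}_+.
$$
We say that $\U$ is \emph{$p$-convex} if $K$ is convex. Writing $x\oplus x':=(x^p+x'^p)^{1/p}$ for nonnegative vectors, this means that $u\in\U x$ and $u'\in\U x'$ imply $u\oplus u'\in\U(x\oplus x')$. Minkowski's inequality gives
\begin{align}\label{mink}
Gu\oplus Gu'\leq G(u\oplus u')\qquad(u,u'\geq0).
\end{align}
For $a,b>0$ let $\kappa(a,b):=\max_{U\in\U}\|D_a^{-1}UD_b^{-1}\|_p$, and define
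\begin{align*}
\lambda(G)&:=\max\{t\geq0\mmid UGu=tu\mbox{ for some }U\in\U,\ u\geq0,\ u\neq0\},\\
\mu(G)&:=\max_{U\in\U}\rho(UG),\\
\beta(G)&:=\inf_{a,b>0}\kappa(a,b)\,\|D_bGD_a\|_p.
\end{align*}
Since $UG$ is similar to $(D_a^{-1}UD_b^{-1})(D_bGD_a)$, we always have $\lambda(G)\leq\mu(G)\leq\beta(G)$.

\begin{theorem}\label{thmExact}
For a region $\U$ and $1\leq p<\infty$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\U$ is $p$-convex;
\item $\lambda(G)=\mu(G)=\beta(G)$ for every $G\geq0$;
\item $\mu(G)=\beta(G)$ for every $G\geq0$ of rank one.
\end{enumerate}
If they hold and $A$ is inverse nonnegative, then $\rr_{\U}(A)=1/\beta(A^{-1})$.
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(ii)''. We use a separation argument of the kind known from lossless versions of the S-procedure \cite{MegTre}. Fix $t>\lambda(G)$ and put
$$
L:=\{(x^p,u^p)\mmid x,u\geq0,\ tx\leq Gu\}.
$$
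By \eqref{mink}, $L$ is a closed convex cone. Suppose that $K\cap L$ contains a nonzero point $(x^p,u^p)$. Then $u\neq0$, and \eqref{mono} gives $u\in\U(Gu/t)$. Thus $UGu=tu$ for some $U\in\U$, contrary to the choice of $t$.

Hence the intersections of $K$ and $L$ with the standard simplex are disjoint compact convex sets. They are strictly separated by an affine function, which agrees on the simplex with a linear one. So there are $c,d\in\R^n$ such that $d^Tx^p-c^Tu^p$ is positive on $K\setminus\{0\}$ and negative on $L\setminus\{0\}$. From $(e_j,0)\in K$ and $(0,e_i)\in L$ we get $c,d>0$. Put $a:=c^{-1/p}$ and $b:=d^{1/p}$.

Let $z\in\R^n$ and $U\in\U$. Then $(|z|^p,|Uz|^p)\in K$, so $\|D_a^{-1}Uz\|_p\leq\|D_bz\|_p$. Also $((G|z|/t)^p,|z|^p)\in L$, so $\|D_bGz\|_p\leq t\|D_a^{-1}z\|_p$. Therefore
\begin{align}\label{cert}
\kappa(a,b)\leq1,\qquad \|D_bGD_a\|_p\leq t,
\end{align}
and $\beta(G)\leq t$.

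``(ii)$\Rightarrow$(iii)''. This is trivial.

``(iii)$\Rightarrow$(i)''. Let $x_k,u_k\geq0$ and $u_k\in\U x_k$ for $k=1,2$. Put $x:=x_1\oplus x_2$ and $u:=u_1\oplus u_2$. Adding the $p$th powers of the inequalities $\|D_a^{-1}u_k\|_p\leq\kappa(a,b)\|D_bx_k\|_p$, we obtain the same inequality for $u$ and $x$. For any $y\geq0$, H\"older's inequality yields
$$
y^Tu\leq\kappa(a,b)\|D_bx\|_p\|D_ay\|_q=\kappa(a,b)\|D_bxy^TD_a\|_p .
$$
Taking the infimum, we get $y^Tu\leq\beta(xy^T)=\mu(xy^T)=\max_{U\in\U}y^TUx$. The set $\U x$ is compact, convex and invariant under sign changes of coordinates. So the inequality extends to all $y\in\R^n$, and $u\in\U x$.

For the last claim let $G=A^{-1}$. The matrix $A-\delta U=(I_n-\delta UG)A$ is nonsingular for all $U\in\U$ when $\delta\mu(G)<1$. It is singular for some $U\in\U$ when $\delta\lambda(G)=1$.
\end{proof}

\paragraph{Sparsity patterns.}
For a set $I$ of row indices, let $\Gamma(I):=\{j\mmid (i,j)\in S\mbox{ for some }i\in I\}$. The next lemma identifies $K$ with a transportation cone. For $p=2$, condition (ii) is of the type familiar from vector interpolation in nest algebras and their generalizations \cite{Hop}.

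\begin{lemma}\label{lmFlow}
For $x,u\geq0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $u\in\U_{S,p}\,x$;
\item $\sum_{i\in I}u_i^p\leq\sum_{j\in\Gamma(I)}x_j^p$ for every $I$;
\item there is $F=(f_{ij})\geq0$ supported on $S$ with $Fe=u^p$ and $F^Te\leq x^p$;
\item $u=Ux$ for some nonnegative $U\in\U_{S,p}$ with at most $2n-1$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $u=Ux$. The entries of $u$ indexed by $I$ do not change if we replace by zero the entries of $x$ outside $\Gamma(I)$. So (i) implies (ii). The implication from (ii) to (iii) is the supply--demand theorem for bipartite networks \cite{Gal}.

Assume (iii). By shifting flow around cycles, we may suppose that the support of $F$ is a forest in the bipartite graph of rows and columns. It then has at most $2n-1$ edges. Define $U$ by putting $f_{ij}/(u_i^{p-1}x_j)$ at each position with $f_{ij}>0$, and zero elsewhere. Then $Ux=u$. For $z\in\R^n$ and $u_i>0$, Jensen's inequality gives
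$$
|(Uz)_i|^p=u_i^p\,\Big|\sum_j\frac{f_{ij}}{u_i^p}\,\frac{z_j}{x_j}\Big|^p\leq\sum_jf_{ij}\frac{|z_j|^p}{x_j^p},
$$
where the sums run over $f_{ij}>0$. Summing over $i$ shows $\|Uz\|_p\leq\|z\|_p$. This proves (iv), which implies (i).
\end{proof}

\begin{theorem}\label{thmPattern}
Let $A$ be inverse nonnegative, $S$ any pattern and $1\leq p\leq\infty$. Then \eqref{main} holds. If the radius is finite, it is attained by a singular matrix $A-U$ with $U\geq0$ having at most $2n-1$ nonzero entries.
\end{theorem}

\begin{proof}
Let $p<\infty$. By Lemma~\ref{lmFlow}(iii), the cone $K$ is convex, so Theorem~\ref{thmExact} applies. We claim that $\kappa(a,b)$ equals $\kappa_0:=\max_{(i,j)\in S}1/(a_ib_j)$. The matrices $e_ie_j^T$ show $\kappa(a,b)\geq\kappa_0$. Conversely, let $U\in\U_{S,p}$ and $z\in\R^n$, and let $F$ be a flow for $x=|z|$ and $u=|Uz|$. Then
$$
\|D_a^{-1}Uz\|_p^p=\sum_{(i,j)\in S}f_{ij}a_i^{-p}\leq\kappa_0^p\sum_{(i,j)\in S}f_{ij}b_j^p\leq\kappa_0^p\|D_bz\|_p^p .
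$$
Rescaling $a$ so that $\kappa_0=1$, we obtain \eqref{main}.

Let $G=A^{-1}$ and $t=\lambda(G)>0$. There is a nonzero $u\geq0$ with $tu\in\U_{S,p}\,Gu$. Lemma~\ref{lmFlow}(iv) provides a sparse $U'\geq0$ with $U'Gu=tu$, and then $(A-U'/t)Gu=0$. The case $p=\infty$ follows from $p=1$ by transposition.
\end{proof}

\paragraph{Weights and bounds.}
For the regions \eqref{regW} we verify $p$-convexity directly.

\begin{proposition}\label{propW}
The region $\U_{W,\Delta,p}$ is $p$-convex for all $W$ and $\Delta\geq0$.
\end{proposition}

\begin{proof}
Let $x_k,u_k\geq0$ and $u_k=(W\circ Z_k)x_k$ for $k=1,2$, with $Z_k$ as in \eqref{regW}. Put $x:=x_1\oplus x_2$ and $u:=u_1\oplus u_2$. Let $L_k$ and $R_k$ be the diagonal matrices with diagonals $(u_k/u)^{p-1}$ and $x_k/x$, where entries with a zero denominator are set to zero. Define $Z:=L_1Z_1R_1+L_2Z_2R_2$. Then $(W\circ Z)x=L_1u_1+L_2u_2=u$.

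Each pair $((L_1)_{ii},(L_2)_{ii})$ has $q$-norm at most one, and each pair $((R_1)_{jj},(R_2)_{jj})$ has $p$-norm at most one. H\"older's inequality now gives $|Z|\leq\Delta$, and also
$$
\|Zz\|_p^p\leq\|Z_1R_1z\|_p^p+\|Z_2R_2z\|_p^p\leq\|R_1z\|_p^p+\|R_2z\|_p^p\leq\|z\|_p^p.\qedhere
$$
\end{proof}

\paragraph{Computation.}
By a \emph{standard region} we mean one of the following:
\begin{itemize}
\item $\U_{S,p}$, where $p\geq1$ is a fixed rational number or $p=\infty$;
\item $\U_{W,\Delta,2}$.
\end{itemize}
The data $S$, $W$ and $\Delta$ are part of the input.

We use the following consequence of the ellipsoid method \cite[Section~4.3]{GLS}, applied to a hypograph. Consider a convex body with a polynomial membership test and known inscribed and circumscribed balls, and a concave function on it with a known bound. If the function can be evaluated to any precision in polynomial time, then so can its maximum.

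\begin{theorem}\label{thmAlg}
For a standard region and $G\geq0$, the value $\mu(G)$ can be computed within $\eps$ in time polynomial in the input size and $\log(1/\eps)$. In particular, $\rr_{\U}(A)$ is polynomially computable for inverse nonnegative $A$.
\end{theorem}

\begin{proof}
By transposition we may assume $p<\infty$. Rescale $G$ so that $\|UG\|_p\leq1$ for all $U\in\U$. For $t\in[0,1]$ and $v$ in the standard simplex of $\R^n$, put $u:=v^{1/p}$ and
$$
\Psi_t(v):=\max\big\{\min_i\,(w_i-t^pv_i)\mmid ((Gu)^p,w)\in K\big\}\in[-1,1].
$$
By \eqref{mink}, each entry of $(Gu)^p$ is concave in $v$. The cone $K$ is convex, and by \eqref{mono} it is closed under increasing the first component. Hence $\Psi_t$ is concave.

If $t\leq\mu(G)=\lambda(G)$, then the eigenvector from the definition of $\lambda(G)$ shows $\max\Psi_t\geq0$.

Conversely, let $\tau:=(\eps/2n)^n$ and suppose $\Psi_t(v)\geq-\tau^p$. Then some $U\in\U$ satisfies $UGu\geq tu-\tau e$. Shrinking the rows of $U$, we may also assume $UGu\leq tu$. Put $C:=UG-tI_n$. Since $\|Cu\|_2\leq\sqrt n\,\tau$ and $\|u\|_2\geq1/\sqrt n$, the smallest singular value of $C$ is at most $n\tau$. The others are at most $2n$. So $|\det C|\leq\tau(2n)^n=\eps^n$, and $UG$ has an eigenvalue within $\eps$ of $t$. Hence $t\leq\mu(G)+\eps$.

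Knowing $\max\Psi_t$ within $\tau^p/2$ therefore lets us conclude either $t>\mu(G)$ or $t\leq\mu(G)+\eps$. Bisection on $t$ finds $\mu(G)$ within $2\eps$. It remains to evaluate $\Psi_t(v)$.

For $\U_{S,p}$, Lemma~\ref{lmFlow} shows that $\Psi_t(v)$ is the value of the linear program
$$
\max\ s\ \ \mbox{ subject to }\ \ Fe\geq t^pv+se,\ \ F^Te\leq(Gu)^p,\ \ F\geq0\mbox{ supported on }S.
$$
This value is $(n+1)$-Lipschitz in the right-hand sides in the maximum norm, so rational approximations of them suffice.

For $\U_{W,\Delta,2}$, we have $\Psi_t(v)\geq s$ if and only if
$$
\max_Z\,\min_i\Big(\big((W\circ Z)Gu\big)_i-\sqrt{\max\{t^2v_i+s,0\}}\Big)\geq0,
$$
where $\|Z\|_2\leq1$ and $|Z|\leq\Delta$. After removing the variables with $\Delta_{ij}=0$, this is a concave maximization of the kind described above. If its value is at least $-\eta$, then $\Psi_t(v)\geq s-O(\eta)$ for $s\in[-1,1]$. So bisection on $s$ evaluates $\Psi_t(v)$ to any precision.
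\end{proof}

\begin{remark}
For rational $p\notin\{1,2\}$, the induced $p$-norm of a general matrix is NP-hard to compute \cite{HenOls}. The algorithm for $\U_{S,p}$ never evaluates it.
\end{remark}

\paragraph{Frobenius and related norms.}
Without a pattern, the unit balls of the Frobenius and spectral norms have the same cone $K$ for $p=2$. With a pattern they do not. A diagonal matrix of Frobenius norm one can fix $e_1$ or $e_2$, but not $e_1\oplus e_2=e_1+e_2$. This loss of convexity is accompanied by NP-hardness.

\begin{example}\label{exMS}
Let $A=I_n$, and let $S$ consist of both orientations of the edges of a simple graph with clique number $\omega\geq2$. In every induced $p$-norm the radius is $1$. In the Frobenius norm it is $\sqrt{\omega/(\omega-1)}$.

Indeed, suppose $I_n+U$ is singular, and let $x\geq0$ be a Perron vector of $|U|$ with $\|x\|_2=1$. The Motzkin--Straus theorem \cite{MotStr} states that $\sum_{(i,j)\in S}y_iy_j\leq1-1/\omega$ on the standard simplex. As in \cite{Nik}, we get
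$$
1\leq\rho(|U|)=x^T|U|x\leq\|U\|_F\Big(\sum_{(i,j)\in S}x_i^2x_j^2\Big)^{1/2}\leq\|U\|_F\sqrt{1-1/\omega}.
$$
Equality is attained by putting $-1/(\omega-1)$ on the edges of a maximum clique. So the Frobenius radius is NP-hard already for the identity matrix.
\end{example}

For a weighted digraph, we call $T$ its \emph{weight matrix} if $t_{kl}$ is the weight of the arc $l\to k$.

\begin{theorem}\label{thmHard}
Fix a rational $p\in[1,\infty)$, and use the Schatten $p$-norm or the entrywise $p$-norm. The regularity radius of an M-matrix with respect to a given pattern is NP-hard, even for patterns with at most one position in each row and column.
\end{theorem}

\begin{proof}
We reduce from the question whether a simple graph $H$ has a clique of size $k\geq2$. Put
$$
m:=\lceil p\rceil,\quad s:=\tfrac pm\in(\tfrac12,1],\quad M:=32^k,\quad \eta:=M^{-4},\quad \ell:=\tbinom k2,\quad \theta:=1+\eta(\ell-\tfrac14).
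$$
For each $i\in\{1,\dots,k\}$ and each vertex $v$ of $H$, take a separate directed path $(i,v)$ consisting of $m$ \emph{variable} arcs. Add one node, the hub, and the following \emph{fixed} arcs:
\begin{itemize}
\item from the hub to the start of each path $(1,v)$, of weight $1/\theta$;
\item from the end of each path $(k,v)$ to the hub, of weight $1$;
\item for $i<j$, from the end of $(i,v)$ to the start of $(j,v')$, of weight $[j=i+1]+\eta\,[vv'\in H]$, where brackets denote indicators.
\end{itemize}
Let $T$ be the weight matrix of the fixed arcs. They form no cycle, so $A:=I-T$ is an M-matrix. The pattern consists of the positions of the variable arcs. If $d$ is the vector of their weights and $U$ is the corresponding matrix, then both norms of $U$ equal $\|d\|_p$. Every cycle passes through the hub, whence
$$
\det(A-U)=1-P(d)/\theta
$$
for a polynomial $P$ with nonnegative coefficients and degree at most $km$. Let $P^*$ be the maximum of $P$ over $\|d\|_p^p\leq km$. It is attained at some $d\geq0$.

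Let $g_{iv}$ be the product of the weights along $(i,v)$, and put $t_i:=\sum_vg_{iv}^s$. The AM--GM inequality gives $\sum_it_i\leq k$. For fixed $i$, the polynomial $P$ is affine in $(g_{iv})_v$, and $\sum_vg_{iv}\leq t_i^{1/s}$ because $s\leq1$. So $P$ does not decrease if we keep just one suitable path $(i,v_i)$ for each $i$ and give it the product $g_i:=t_i^{1/s}$. Then
\begin{align}\label{expand}
P=\prod_ig_i+\eta\sum_{i<j,\ v_iv_j\in H}\ \prod_{l\leq i\text{ or }l\geq j}g_l+R,
\end{align}
where $R\geq0$ collects the terms of order at least two in $\eta$. There are at most $4^k$ terms altogether. Each product of distinct $g_i$ is at most $\exp(2\sum_it_i)\leq8^k$. Hence $P\leq\prod_ig_i+\eta M$ and $R\leq\eta^2M\leq\eta/8$. Also $\prod_ig_i\leq1$.

If $H$ has a $k$-clique, put weight one on the corresponding $km$ arcs. This gives $P^*\geq1+\eta\ell=\theta+\eta/4$.

Suppose that $H$ has no $k$-clique. We show $P^*\leq\theta-\eta/8$, for which we may assume $P\geq1$ in \eqref{expand}. Then $\prod_it_i\geq\prod_ig_i\geq1-\eta M$, so
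$$
\sum_i(t_i-1-\ln t_i)\leq-\ln(1-\eta M)\leq2M^{-3}.
$$
The summands are nonnegative, and $t-1-\ln t\geq(t-1)^2/(2k)$ for $t\in[1,k]$. Thus $t_i\leq1+1/M$. Each product of distinct $g_i$ is then at most $(1+1/M)^{2k}\leq1+k^{-2}$. The sum in \eqref{expand} has at most $\ell-1$ terms, and so
$$
P\leq1+\eta(\ell-1)(1+k^{-2})+\eta/8\leq\theta-\eta/8 .
$$

For $d\geq0$, scaling $d$ by $c>0$ multiplies $P$ by a factor between $1$ and $c^{km}$. Put $\zeta:=\eta/(32km)$. The radius is at most $(1-\zeta)(km)^{1/p}$ in the first case, and at least $(1+\zeta)(km)^{1/p}$ in the second. All the numbers involved have polynomial size.
\end{proof}

The gap in Theorem~\ref{thmHard} is exponentially small, which suffices to contrast it with Theorem~\ref{thmAlg}. For the Frobenius norm, Example~\ref{exMS} has an inverse polynomial gap.

\section{Positive definiteness}\label{sPd}

Let $A$ be symmetric positive definite, let $S$ be a symmetric pattern, and admit only the symmetric matrices from $\U_{S,2}$. Symmetrization neither changes a quadratic form nor increases the norm. So the radius satisfies
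$$
\frac1{\delta^*}=\max_{x^TAx\leq1}h(x),\qquad h(x):=\max_{U\in\U_{S,2}}x^TUx .
$$
Lemma~\ref{lmFlow} lets us apply the Gaussian argument that Ben-Tal and Nemirovski \cite{BenNem} used for interval uncertainty.

\begin{theorem}
Let $\eps>0$ be fixed. The radius of positive definiteness with respect to a symmetric pattern and the spectral norm can be approximated within the factor $\pi/2+\eps$ in polynomial time. Approximating it within $\pi/2-\eps$ is NP-hard.
\end{theorem}

\begin{proof}
Let $\nu$ be the maximum of $\sum_i\sqrt{X_{ii}(Fe)_i}$ over positive semidefinite $X$ with $\tr(AX)\leq1$, and $F\geq0$ supported on $S$ with $(F^Te)_j\leq X_{jj}$ for all $j$. This is a concave maximization over a convex body, so $\nu$ can be computed to any precision. Taking $X=xx^T$ and a flow for $|x|$ and $|Ux|$, we get $\nu\geq1/\delta^*$.

Let $(X,F)$ be optimal and $\sigma_i:=\sqrt{X_{ii}}$. By Lemma~\ref{lmFlow}, some nonnegative $U\in\U_{S,2}$ satisfies $U\sigma=(Fe)^{1/2}$, so $\sigma^TU\sigma=\nu$. For a centred Gaussian vector $x$ with covariance $X$ we have $\mathbb{E}|x_ix_j|\geq\frac2\pi\sigma_i\sigma_j$. Therefore
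$$
\tfrac2\pi\nu\leq\mathbb{E}\,|x|^TU|x|\leq\mathbb{E}\,h(x)\leq\mathbb{E}\,x^TAx/\delta^*\leq1/\delta^* .
$$

For hardness we use the theorem of Bri\"et, Regev and Saket \cite{BRS}: for positive semidefinite $B$, the value $\phi:=\max_{y\in\{\pm1\}^n}y^TBy$ is NP-hard to approximate within any constant factor smaller than $\pi/2$. Adding a small multiple of $I_n$ and rescaling, we may assume that $B$ is positive definite and $\phi\geq1$. Then $\phi=\max\{\|x\|_1^2\mmid x^TB^{-1}x\leq1\}$.

Fix a small $\eta>0$. Let $A$ be the matrix of the positive definite form
$$
x^TB^{-1}x+\frac n{\eta^2}\sum_{i,j}\big((c_{ij}-x_i)^2+(c'_{ij}-x_j)^2\big)
$$
in the variables $x,c,c'$, and let the pattern pair each $c_{ij}$ with $c'_{ij}$. Then $h=2\sum_{i,j}|c_{ij}c'_{ij}|$. The choice $c_{ij}=x_i$, $c'_{ij}=x_j$ gives $1/\delta^*\geq2\phi$. Whenever the form is at most one, the Cauchy--Schwarz inequality gives $h\leq2\phi+2\eta\sqrt{2\phi}+\eta^2\leq2\phi(1+2\eta)$. So an approximation of $\delta^*$ yields one of $\phi$.
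\end{proof}

\section{P-matrix property}

For unrestricted perturbations in the spectral, Frobenius and max-norm, the P-matrix radius of an M-matrix equals its regularity radius \cite{Hla}. The same holds for every $p$-convex region.

\begin{theorem}\label{thmP}
Let $A$ be an M-matrix and $\U$ a $p$-convex region. The P-matrix radius of $A$ equals $\rr_{\U}(A)$. It is polynomially computable for standard regions.
\end{theorem}

\begin{proof}
Let $\hat A$ be a principal submatrix, and let $\hat G$ be $\hat A^{-1}$ padded with zeros to size $n\times n$. Then $0\leq\hat G\leq A^{-1}$; see \cite{JohSmi}. Suppose the corresponding principal submatrix of $A-\delta U$ is singular, where $U\in\U$. Then $1/\delta$ is an eigenvalue of $U\hat G$, so
$$
1/\delta\leq\beta(\hat G)\leq\beta(A^{-1})=1/\rr_{\U}(A).
$$
Hence no principal minor vanishes for $\delta<\rr_{\U}(A)$, and by continuity all of them stay positive. The opposite inequality is obvious. The standard region $\U_{S,\infty}$ is handled by transposition, here and below.
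\end{proof}

Thus we can compute how large a structured perturbation keeps a linear complementarity problem with an M-matrix uniquely solvable for every right-hand side.

\section{M-matrices and H-matrices}

\paragraph{M-matrix radius.}
Put $m_{ij}:=\max_{U\in\U}|u_{ij}|$. For $\U_{S,p}$ this is the indicator of $S$, and for $\U_{W,\Delta,p}$ it is $|w_{ij}|\min\{1,\Delta_{ij}\}$.

\begin{corollary}
For an M-matrix $A$ and a $p$-convex region, the M-matrix radius is
$$
\delta^*=\min\Big\{\rr_{\U}(A),\ \min_{i\neq j,\ m_{ij}>0}\frac{|a_{ij}|}{m_{ij}}\Big\}.
$$
It is polynomially computable for standard regions.
\end{corollary}

\begin{proof}
The second term is the radius of nonpositivity of the off-diagonal entries. A matrix with nonpositive off-diagonal entries is an M-matrix if and only if it is a P-matrix. Now apply Theorem~\ref{thmP}.
\end{proof}

\paragraph{Stability radius.}
The matrices $-A$, with $A$ an M-matrix, are those of the asymptotically stable positive linear systems. The next theorem shows that $\rr_{\U}(A)$ is their stability radius. The perturbations may destroy positivity and may depend on time.

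\begin{theorem}\label{thmStab}
Let $A$ be an M-matrix, $\U$ a $p$-convex region with $p<\infty$, and $\delta<\rr_{\U}(A)$. For every measurable $U(\cdot)$ with values in $\delta\U$, all solutions of $\dot z=-(A+U(t))z$ tend to zero. If $\delta=\rr_{\U}(A)<\infty$, this fails for a constant perturbation.
\end{theorem}

\begin{proof}
Put $G:=A^{-1}$. By \eqref{cert}, there are $a,b>0$ with $\kappa(a,b)\leq1$ and $\delta\|D_bGD_a\|_p<1$. Let $x$ and $u$ be the vectors of the $L^p(0,T)$-norms of the entries of $z(t)$ and $U(t)z(t)$, respectively. Integration gives $\|D_a^{-1}u\|_p\leq\delta\|D_bx\|_p$.

The matrix $\exp(-At)$ is nonnegative, and its integral over $[0,\infty)$ is $G$. Variation of constants and Young's inequality give $x\leq c+Gu$, where $c$ does not depend on $T$. Hence
$$
\|D_bx\|_p\leq\|D_bc\|_p+\delta\|D_bGD_a\|_p\|D_bx\|_p ,
$$
and $x$ is bounded independently of $T$. So $z$ and $\dot z$ belong to $L^p(0,\infty)$, which implies $z(t)\to0$. At $\delta=\rr_{\U}(A)$, some $A+U$ is singular.
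\end{proof}

\begin{remark}
In Example~\ref{exMS} and Theorem~\ref{thmHard}, the matrix has the form $A=I-T$ with $T\geq0$, and every perturbation below the regularity radius satisfies $\rho(T+|U|)<1$. Then $A+U$ is a P-matrix whose eigenvalues have positive real parts. So the P-matrix and stability radii of an M-matrix are NP-hard in those norms as well. This includes the sparse Frobenius stability radius of \cite{KatPas}.
\end{remark}

\paragraph{H-matrix radius.}
Consider relative perturbations $A+\delta A\circ Z$, where the matrix $Z$ of relative errors is measured in the spectral norm.

\begin{corollary}
Let $A$ be an H-matrix. Its H-matrix radius for the region $\{A\circ Z\mmid\|Z\|_2\leq1\}$ equals $\rr_{\U}(\langle A\rangle)$, where $\U=\{\langle A\rangle\circ Z\mmid\|Z\|_2\leq1\}$. It is polynomially computable.
\end{corollary}

\begin{proof}
For $\delta\leq1$ we have $1+\delta z_{ij}\geq0$, so $\langle A+\delta A\circ Z\rangle=\langle A\rangle+\delta\langle A\rangle\circ Z$. This is an M-matrix if and only if it is a P-matrix. It is not a P-matrix for $\delta=1$ and $Z=-e_1e_1^T$, so values $\delta>1$ play no role. Since $\U$ is a standard region, Theorem~\ref{thmP} applies.
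\end{proof}

\section{Totally positive matrices}

A matrix is totally positive if and only if its $n^2$ initial minors are positive \cite{FalJoh}. These are the minors with consecutive rows $I$ and consecutive columns $J$ such that $1\in I\cup J$. For the $k$th initial submatrix $B=A[I,J]$ of a totally positive matrix $A$, let $G_k$ be the $n\times n$ matrix with $|B^{-1}|$ in rows $J$ and columns $I$, and zeros elsewhere.

\begin{theorem}
For a totally positive $A$ and a $p$-convex region, the radius of total positivity is $\delta^*=1/\max_k\beta(G_k)$. It is polynomially computable for standard regions.
\end{theorem}

\begin{proof}
By continuity, $\delta^*$ is the smallest $\delta$ at which an initial minor can vanish. Cramer's rule gives $B^{-1}=D|B^{-1}|D$, where $D$ is diagonal with alternating entries $\pm1$. The region is invariant under sign changes. Hence the $k$th initial minor vanishes somewhere on $A+\delta\U$ if and only if $1/\delta$ is an eigenvalue of $UG_k$ for some $U\in\U$. By Theorem~\ref{thmExact}, the smallest such $\delta$ is $1/\beta(G_k)$. Theorem~\ref{thmAlg} computes these values.
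\end{proof}

\section{Inverse nonnegative matrices}\label{sIn}

Without a pattern, the inverse nonnegativity radius in the spectral norm is a minimum of singular values \cite{Hla}. With a pattern, the distance of an inverse nonnegative matrix to singularity remains tractable by Theorem~\ref{thmAlg}. The radius of the property itself does not.

\begin{theorem}
The inverse nonnegativity radius with respect to $\U_{S,2}$ is NP-hard, even for unit triangular matrices.
\end{theorem}

\begin{proof}
Given a graph $H$ with $m\geq1$ edges and an integer $0\leq\ell\leq m$, it is NP-hard to decide whether some cut leaves at most $\ell$ edges uncut. Put $\eta:=1/(128m^2)$ and $M:=(m+1)/\eta^2$.

Take a source, a sink, and for each vertex $i$ of $H$ the nodes $c_i$, $r_i$, $(i,\alpha)$ and $(i,\alpha)'$, where $\alpha\in\{0,1\}$. The arcs are:
\begin{itemize}
\item from the source to each $c_i$, and from each $r_i$ to the sink, of weight $1$;
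\item $c_i\to(i,\alpha)$ and $(i,\alpha)'\to r_i$, of weight $1$; these form the pattern;
\item $(i,\alpha)\to(i,1-\alpha)'$, of weight $M$;
\item $(i,\alpha)\to(j,\alpha)'$ for each edge $ij$ of $H$ with $i<j$, of weight $1$;
\item from the source to the sink, of weight $-(\ell+\frac12)$.
\end{itemize}
The digraph is acyclic. With its weight matrix $T$, the matrix $A:=I-T$ is unit triangular in a suitable ordering. The entries of its inverse are sums of weights of paths, and the same is true after a perturbation.

Let $x_{i\alpha}$ and $y_{i\alpha}$ be the perturbed weights of the arcs $c_i\to(i,\alpha)$ and $(i,\alpha)'\to r_i$. The perturbation is a direct sum of $2\times1$ and $1\times2$ blocks. So its norm is at most one if and only if
\begin{align}\label{disc}
(1-x_{i0})^2+(1-x_{i1})^2\leq1,\qquad(1-y_{i0})^2+(1-y_{i1})^2\leq1\qquad\forall i.
\end{align}
Under \eqref{disc} these weights are nonnegative. The only entry of the inverse that can be negative belongs to the source and the sink. It equals $f-\ell-\frac12$, where
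$$
f=M\sum_i(x_{i0}y_{i1}+x_{i1}y_{i0})+\sum_{ij\in H,\ i<j}(x_{i0}y_{j0}+x_{i1}y_{j1}).
$$
In particular, $A$ itself is inverse nonnegative.

Suppose a cut $(\alpha_i)$ leaves at most $\ell$ edges uncut. Put $x_{i\alpha}=y_{i\alpha}=1$ for $\alpha=\alpha_i$, and $0$ otherwise. Then $f\leq\ell$. The coefficients of $f$ are polynomially bounded, so shrinking this perturbation by an inverse polynomial amount keeps $f<\ell+\frac12$. Hence $\delta^*$ is below $1$ by an inverse polynomial amount.

Suppose there is no such cut. Let \eqref{disc} hold and $f\leq m+1$. Then $x_{i0}y_{i1}\leq\eta^2$ and $x_{i1}y_{i0}\leq\eta^2$ for all $i$. By \eqref{disc}, if one weight of a pair is at most $\eta$, then the other is at least $1-\sqrt{2\eta}=1-\frac1{8m}$. If $x_{i0}\leq\eta$, we successively find that $x_{i1}$ is large, $y_{i0}\leq\eta$, and $y_{i1}$ is large. Otherwise $y_{i1}\leq\eta$, and we find in the same way that $y_{i0}$ and $x_{i0}$ are large. So there is a cut $(\alpha_i)$ with $x_{i\alpha_i},y_{i\alpha_i}\geq1-\frac1{8m}$ for all $i$. It leaves between $\ell+1$ and $m$ edges uncut, whence $f\geq\ell+\frac34$. Thus $f>\ell+\frac12$ whenever \eqref{disc} holds, and $\delta^*\geq1$.
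\end{proof}

\section{Conclusion}

For inverse nonnegative matrices, diagonal scaling gives the exact distance to singularity whenever the tolerance region is $p$-convex. This condition is also necessary for the scaling bound to be exact on all nonnegative matrices. It holds for arbitrary patterns in all induced $p$-norms, and it survives entrywise weights and bounds. For standard regions, the radii of M-matrices and totally positive matrices are therefore polynomially computable. The Frobenius norm, though convenient for unrestricted perturbations, leads to NP-hard problems as soon as a pattern is prescribed.

We leave open how well the sparse Frobenius radius of an M-matrix can be approximated, the complexity of the weighted radius for $p\notin\{1,2,\infty\}$, and the structured radius of inverse M-matrices.

\end{document}
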